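# EXACT IMPROVED CONFIDENCE SPHERES FOR THE MEAN OF A MULTIVARIATE NORMAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the mean of a p-variate normal distribution with identity covariance matrix ($p\ge3$). For any confidence coefficient we obtain a nonrandomized confidence sphere whose coverage probability equals that coefficient for every mean, and whose radius is less than the usual one for every observation. The sphere is a small perturbation of the usual one and is determined by an integral equation. Its center and radius are continuously differentiable, and its center dominates the usual estimator under squared error. We also show that no sphere which retains all of Scheffé's sign statements can improve upon the usual one.

*Key words and phrases:* Stein-type estimator, exact coverage probability, confidence sphere, Volterra equation.

## 1. Introduction

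Suppose that $X$ is normally distributed in $R^p$ with unknown mean $\theta$ and identity covariance matrix. Fix $0<\alpha<1$ and let $c^2$ be the upper $\alpha$ point of $\chi^2_p$. The usual confidence set

$$(1.1)\qquad C^0(X)=\{\eta:\|\eta-X\|\le c\}$$

has two convenient properties. It is a *sphere* (we use the word for a closed ball), so it is described by a point estimate and an error bound. It is also *exact*, that is, its coverage probability is $1-\alpha$ for every $\theta$. Another set improves upon $C^0(X)$ if its coverage probability is nowhere smaller and its volume is nowhere larger, one of the inequalities being strict on a set of positive measure.

Following Stein (1962), Brown (1966) and Joshi (1967) showed that improvement is possible for $p\ge3$. Joshi (1969) showed that it is impossible for $p\le2$. Hwang and Casella (1982, 1984) gave explicit improved spheres, which have radius $c$ and coverage probability above $1-\alpha$. Spheres with variable radii were proposed by Casella and Hwang (1983), Samworth (2005) and Abeysekera and Kabaila (2017). Their coverage probabilities vary with $\theta$ and were examined numerically. See Casella and Hwang (2012) for a review.

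Shinozaki (1989) constructed an exact set whose volume is smaller than that of $C^0(X)$ for every $X$, and other exact sets were studied by Tseng and Brown (1997) and Efron (2006). These sets are not spheres. Shinozaki observed that his set exchanges coverage probability for volume at the cost of the spherical shape, and that it has no natural center.

Here we ask whether this cost is necessary. Exactness restricts each acceptance region, while the spherical shape restricts each confidence set, and inverting a family of tests takes care of the first restriction only. We know of no earlier nonrandomized improvement which meets both.

We show that one exists for every $p\ge3$ and every $\alpha$. From Shinozaki we borrow the idea of moving the near and far ends of a chord by two functions, one of which is determined from the other by the coverage probability. We apply it to a single chord and take the sphere which has the new chord as a diameter. In Section 2 we derive the integral equation which replaces his scalar equation. In Section 3 we show that a sufficiently regular, nearly exact sphere close to $C^0(X)$ can be made exact by a small and unique change of its near end. In Section 4 we use this to obtain an exact sphere with smaller radius. As in Brown (1966) and Joshi (1967), one constant must be taken sufficiently large, and we do not claim a large reduction of volume. In Section 5 we show that, unlike Shinozaki's sets, an improved sphere cannot stay inside the cone generated by $C^0(X)$.

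## 2. A confidence sphere and its coverage probability

From now on $p\ge3$ and $\nu=(p-3)/2$. Let $f$ and $g$ satisfy the following conditions.

CONDITIONS.
(i) $f$ and $g$ are continuous, strictly increasing maps of $[0,\infty)$ onto itself.
(ii) $f(r)<g(r+2c)$ for all $r\ge0$.

Write $x=s\omega$, where $s=\|x\|>0$, and put

$$U(s)=g(s+c),\qquad L(s)=\begin{cases}-g(c-s),&s<c,\\ f(s-c),&s\ge c.\end{cases}$$

Then $|L|<U$. We define

$$(2.1)\qquad S_{f,g}(x)=\{\eta:(\eta-L(s)\omega)^t(\eta-U(s)\omega)\le0\}.$$

This is the sphere with center $\delta(x)=(U+L)\omega/2$ and radius $v(x)=(U-L)/2$. We set $\delta(0)=0$ and $v(0)=g(c)$. If $f(r)=g(r)=r$, we get $C^0(x)$.

The coverage probability depends only on $t=\|\theta\|$, and we denote it by $P_{f,g}(t)$. The origin is covered if and only if $s\le c$, so that $P_{f,g}(0)=1-\alpha$.

Let $t>0$. The joint density of $s$ and $y=\theta^t\omega$ is

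$$K_p\,s^{p-1}t^{2-p}(t^2-y^2)^\nu\exp\{-(s^2+t^2-2sy)/2\},\qquad |y|<t,$$

where $K_p$ is a constant. Put $u=U(s)$. If $u\le t$, the conditional probability of covering $\theta$ given $s$ is zero. If $u>t$, define $l\in(-t,t)$ by $y=(t^2+lu)/(l+u)$. We have

$$\frac{dy}{dl}=\frac{u^2-t^2}{(l+u)^2},\qquad t^2-y^2=\frac{(t^2-l^2)(u^2-t^2)}{(l+u)^2},$$

and by (2.1) $\theta$ is covered if and only if $l\ge L(s)$. On the event $U(s)>t$ the density of $(l,s)$ is therefore $q(t;l,s,U(s))$, where

$$(2.2)\qquad q(t;l,s,u)=K_p\,t^{2-p}(t^2-l^2)^\nu(u^2-t^2)_+^{\nu+1}\Big(\frac s{l+u}\Big)^{p-1}e^{-E/2}$$

and $E=s^2+t^2-2s(t^2+lu)/(l+u)$.

Now let $(f_1,g)$ be a second pair satisfying the Conditions, and put

$$\sigma(l)=c+f_1^{-1}(l),\qquad h(l)=f^{-1}(l)-f_1^{-1}(l),\qquad \Delta(t)=1-\alpha-P_{f_1,g}(|t|).$$

The two spheres agree for $s<c$. For $s\ge c$, $S_{f,g}$ covers $\theta$ when $l\ge0$ and $s\le\sigma(l)+h(l)$, while $S_{f_1,g}$ does so when $l\ge0$ and $s\le\sigma(l)$. Hence $S_{f,g}(X)$ is exact if and only if

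$$(2.3)\qquad\int_0^t\int_{\sigma(l)}^{\sigma(l)+h(l)}q(t;l,s,U(s))\,ds\,dl=\Delta(t)\qquad\text{for all }t>0.$$

It may help to explain why we adjust the near end. For $C^0(X)$ and large $t$, the linearization of (2.3) is approximately a convolution with $y^\nu(2c-y)_+^{\nu+1}$. We shall see that the Laplace transform of this kernel has no zero in the closed right half-plane, so that errors do not accumulate as $t$ grows. Adjusting the radius about a fixed center would lead to the symmetric kernel $y^\nu(2c-y)^\nu$ on $(0,2c)$, whose transform has zeros on the imaginary axis.

## 3. Solution of the integral equation

In this section $K$ denotes positive constants which depend only on $p$ and $c$, and $\varepsilon>0$ is small. We make two assumptions.

(A) $f_1$ and $g$ are of class $C^2$ on $[0,\infty)$ and vanish at 0. The functions $f_1(r)-r$ and $g(r)-r$ and their first two derivatives are bounded in absolute value by $\varepsilon$.

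(B) $\Delta$ is of class $C^{p+2}$ on the real line, and $|\Delta^{(j)}(t)|\le w(t)$ for $t\ge0$ and $0\le j\le p+2$. Here $w$ is a $C^1$ function with $0<w\le\varepsilon$ and $|w'|\le\varepsilon w$.

We first reduce (2.3) to an equation of the second kind by Abel's method. Put

$$\tau(r)=(1+r^2)^{1/2},\qquad\kappa(y)=y^\nu e^{-y},\qquad\lambda(z)=1+\max(0,-\log|z|),$$

$$\Omega=\{(l,s,u):l\ge0,\ |s-l-c|\le c/2,\ |u-l-2c|\le c/2\}.$$

The scale $\tau$ lets us treat small and large $t$ together. We write $*$ for convolution on $[0,\infty)$. All lemmas are proved in the Appendix.

LEMMA 3.1. *For $(l,s,u)\in\Omega$ and $y=\tau(t)-\tau(l)>0$,*

$$(3.1)\qquad\{t/\tau(t)\}^{p-2}q(t;l,s,u)=d\,\kappa(y)+(\kappa*H)(y),$$

*where $H(y)=e^{-y}\{A(y)+Z(y-\Lambda)\}$ and $\Lambda=\tau(u)-\tau(l)$. The quantities $d$, $A$ and $Z$ depend on $(l,s,u)$ and have the following properties, uniformly on $\Omega$.*

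(a) *$d\ge1/K$. Both $d$ and $A(y)$, $y\ge0$, are smooth and bounded, and each of their derivatives is bounded.*

(b) *$Z(z)$ is smooth in all its arguments for $z\ne0$. The functions $Z$, $\partial Z/\partial s$ and $\partial Z/\partial u$ are bounded by $K\lambda(z)$, and $\partial Z/\partial z$ is bounded on $|z|\ge\xi$ for each $\xi>0$.*

(c) *If $(s,u)=(l+c,l+2c)$ and $l\to\infty$, then $d\to d_\infty$, and $H\to H_\infty$ uniformly on compact subsets of $[0,\infty)\setminus\{2c\}$. Moreover, $d_\infty\kappa+\kappa*H_\infty$ is a positive multiple of $y^\nu(2c-y)_+^{\nu+1}$.*

Define the operator $M$ by

$$M\varphi(t)=\int_0^t\kappa(\tau(t)-\tau(r))\varphi(r)\,dr.$$

After a change of variable it is a weighted fractional integral of order $\nu+1$. It is therefore one-to-one on the continuous functions on any interval $[0,r_1]$.

LEMMA 3.2. *If* (B) *holds with $\varepsilon\le1/2$, there is a $C^1$ function $\Delta^*$ on $[0,\infty)$ such that*

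$$M\Delta^*(t)=\{t/\tau(t)\}^{p-2}\Delta(t),\qquad\Delta^*(0)=\Delta^{*\prime}(0)=0,\qquad|\Delta^*|+|\Delta^{*\prime}|\le Kw.$$

For $r\ge l$ put $k(r;l,s,u)=\tau'(r)H(\tau(r)-\tau(l))$. Since $\tau(r)-\tau(l)\ge r-l-1$ and $|\tau(r)-\tau(u)|\ge|r-u|/K$ on $\Omega$, we have

$$(3.2)\qquad|k(r;l,s,u)|\le Ke^{l-r}\lambda(r-u).$$

Let $h$ be continuous with $|h|\le\sqrt\varepsilon$. For small $\varepsilon$ all the points $(l,s,U(s))$ in (2.3) lie in $\Omega$. Put

$$J(r,l)=\int_{\sigma(l)}^{\sigma(l)+h(l)}k(r;l,s,U(s))\,ds,$$

which is bounded and continuous, and consider the equation

$$(3.3)\qquad\int_{\sigma(r)}^{\sigma(r)+h(r)}d(r,s,U(s))\,ds+\int_0^rJ(r,l)\,dl=\Delta^*(r).$$

By (3.1) and Fubini's theorem, applying $M$ to (3.3) gives (2.3) multiplied by $\{t/\tau(t)\}^{p-2}$. Thus the two equations are equivalent on every interval $[0,r_1]$. The linearization of (3.3) at the usual sphere is

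$$Th(r)=d(r,r+c,r+2c)h(r)+\int_0^rk(r;l,l+c,l+2c)h(l)\,dl.$$

The following lemma is the main step.

LEMMA 3.3. *For every $r_1$ and every continuous $h$ on $[0,r_1]$, we have $\sup|h|\le K\sup|Th|$. The constant does not depend on $r_1$.*

From it we obtain bounds for the nonlinear equation.

LEMMA 3.4. *Assume* (A) *and* (B) *with $\varepsilon$ sufficiently small, depending only on $p$ and $c$. Let $h$ solve* (3.3) *on $[0,r_1]$, $r_1\ge0$, and suppose that*

$$(3.4)\qquad|h|\le\sqrt\varepsilon,\qquad|h(r)-h(l)|\le|r-l|/2.$$

*Then $h$ extends to a $C^1$ solution on a longer interval, and on $[0,r_1]$ we have $|h|\le Kw$, $|h'|\le1/4$ and $h'(0)=0$. Any two continuous extensions which solve* (3.3) *agree near $r_1$.*

We start from $h(0)=0$ and continue the solution as long as (3.4) holds. If this process had a finite end point, the Lipschitz bound would extend $h$ to that point. Lemma 3.4 would give $|h|\le K\varepsilon<\sqrt\varepsilon$ and $|h'|\le1/4$ there, and we could go further. So $h$ exists on $[0,\infty)$.

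Define $f$ by $f^{-1}=f_1^{-1}+h$. The pair $(f,g)$ satisfies the Conditions. If $l=f(r)$, then $l=f_1(r-h(l))$, and hence $|f(r)-f_1(r)|\le2|h(l)|\le Kw(r)$.

Any other $f$ which gives an exact sphere yields a continuous solution of (2.3) which vanishes at 0. It solves (3.3) slightly beyond any interval $[0,r_1]$ on which it agrees with $h$. By the last part of Lemma 3.4 it agrees with $h$ everywhere. We have thus proved the following theorem.

THEOREM 3.1. *Let $p\ge3$. There are constants $\varepsilon$ and $K$, depending only on $p$ and $c$, with the following property. Under* (A) *and* (B) *there is exactly one $f$ such that $(f,g)$ satisfies the Conditions and $S_{f,g}(X)$ is exact. It is continuously differentiable, $f'(0)=f_1'(0)$, and $|f-f_1|\le Kw$.*

## 4. A confidence sphere with the same coverage probability and smaller radius

Fix $0<b<2(p-2)$, let $a$ be large, and put $R=R(x)=(a+\|x\|^2)^{1/2}$. The constants implied by $O(\cdot)$ depend only on $p$, $c$ and $b$ (and on the order of a derivative). For the far end we take the function which Shinozaki used for the near end,

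$$(4.1)\qquad g_0(r)=r-\frac{br}{a+r^2}.$$

Put $\gamma_0(x)=-bx/R^2$ and

$$(4.2)\qquad\rho_0(x)=\frac c{2p}\big(2\operatorname{div}\gamma_0+\|\gamma_0\|^2\big)=-\frac{cb}p\,\frac{pa+(p-2-b/2)\|x\|^2}{R^4}.$$

We choose a preliminary near end so that the radius is almost $c+\rho_0$. Let $\chi$ be a fixed smooth function which is 0 for $s\le2c$ and 1 for $s\ge3c$, and put

$$f_1(s-c)=g_0(s-c)+2\chi(s)\beta(s),\qquad\beta(s)=\frac{cb}p\,\frac{(2p-2-b/2)s^2}{(a+s^2)^2}.$$

LEMMA 4.1. *Let $x+\gamma(x)$ and $c+\rho(x)$ be the center and radius of $S_{f_1,g_0}(x)$. For large $a$ they are smooth, and*

$$\gamma=\{-bR^{-2}+O(R^{-3})\}x,\qquad\rho=\rho_0+O(R^{-4}),\qquad2\operatorname{div}\gamma+\|\gamma\|^2=\frac{2p}c\rho_0+O(R^{-3}).$$

*Further, $\Delta(t)=1-\alpha-P_{f_1,g_0}(|t|)$ is smooth, and it and each of its derivatives are $O((a+t^2)^{-3/2})$.*

For large $a$, (A) and (B) therefore hold with the $\varepsilon$ of Theorem 3.1 and with $w$ a fixed multiple of $(a+t^2)^{-3/2}$. Let $f_0$ be the function given by that theorem. Replacing $f_1$ by $f_0$ changes nothing for $\|x\|\le c$, and elsewhere it changes the center and radius by $O(R^{-3})$. They remain continuously differentiable because $f_0'(0)=g_0'(0)$. By (4.2),

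$$(4.3)\qquad\rho_0\le-\frac{cb}p\,(p-2-b/2)R^{-2}.$$

Since $R\ge\sqrt a$, the new radius is less than $c$ for all $x$ when $a$ is large.

We next consider the center. The identity of Stein (1981) gives

$$E_\theta\|X+\gamma(X)-\theta\|^2-p=E_\theta\{2\operatorname{div}\gamma(X)+\|\gamma(X)\|^2\}.$$

For $a\ge1$ the ratio $R(X)/R(\theta)$ and its reciprocal are at most $1+\|X-\theta\|$. So by Lemma 4.1 and (4.3), the right-hand side is at most a fixed negative multiple of $R(\theta)^{-2}$. By the Schwarz inequality, the change of center alters the risk by only $O(R(\theta)^{-3})$. This gives our main result.

THEOREM 4.1. *Let $p\ge3$, $0<\alpha<1$ and $0<b<2(p-2)$. There is a number $a_0=a_0(p,\alpha,b)$ such that the following holds for $a\ge a_0$. With $g_0$ given by* (4.1), *exactly one $f_0$ satisfies the Conditions and*

$$P_\theta\{\theta\in S_{f_0,g_0}(X)\}=1-\alpha\qquad\text{for all }\theta.$$

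*The center $\delta$ and radius $v$ of this sphere are continuously differentiable, and*

$$v(x)<c\quad\text{for all }x,\qquad E_\theta\|\delta(X)-\theta\|^2<p\quad\text{for all }\theta.$$

*Uniformly in $x$ and $a\ge a_0$,*

$$\delta(x)=\{1-bR^{-2}+O(R^{-3})\}x,\qquad v(x)=c+\rho_0(x)+O(R^{-3}).$$

Together with Joshi (1969), this shows that an exact sphere with everywhere smaller radius exists if and only if $p\ge3$.

To leading order, $pv^2/c^2$ is the unbiased estimate of the risk of $X+\gamma_0(X)$. The use of such an estimate to set the radius of an approximate confidence sphere goes back to Stein (1981). For fixed $a$, the ratio of the volume to that of $C^0(x)$ is

$$1-b(p-2-b/2)\|x\|^{-2}+o(\|x\|^{-2})\qquad\text{as }\|x\|\to\infty,$$

and the coefficient is largest at $b=p-2$. At the origin the radius is $c\{1-b/(a+c^2)\}$. Our proof gives no numerical value of $a_0$, and we do not know how small $a$ may be taken.

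## 5. Confidence spheres inside the usual cone

For $\|x\|>c$, the method of Scheffé (1953) asserts that a linear form in $\theta$ is nonnegative whenever the form is nonnegative on $C^0(x)$. The intersection of the corresponding half-spaces is the cone

$$\mathcal K(x)=\{r\eta:r\ge0,\ \eta\in C^0(x)\}.$$

A confidence set retains all these sign statements if and only if it lies in $\mathcal K(x)$. Shinozaki's sets do so, because he moves points along rays from the origin. At the end of his Section 2 he left open whether his construction, with its conditions relaxed, could give an improved sphere. We show that it cannot.

Let $S(x)$ be a sphere with measurable center $\delta(x)$ and radius $v(x)\le c$, and with coverage probability at least $1-\alpha$. Suppose that $S(x)\subset\mathcal K(x)$ for $\|x\|>r_0-c$, where we may take $r_0\ge\max(2c,\sqrt p)$. We use the limiting Bayes method of Blyth (1951). Let $\phi$ be the p-variate standard normal density, and for $0\le\varepsilon\le1$ put

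$$\pi_\varepsilon(\theta)=\{r_0^2+\max(r_0^2,\|\theta\|^2)\}^{-(p+\varepsilon)/2},$$

$$D_\varepsilon(x)=\Big(\int_{S(x)}-\int_{C^0(x)}\Big)\phi(x-\theta)\pi_\varepsilon(\theta)\,d\theta.$$

LEMMA 5.1. *If $S(x)\ne C^0(x)$, then $D_0(x)<0$.*

For $\varepsilon>0$ the prior is integrable, and Fubini's theorem gives $\int D_\varepsilon\,dx\ge0$. Among sets of no greater volume, $C^0(x)$ has the largest mass under $\phi(x-\cdot)$. The gradient of $\pi_\varepsilon$ is bounded by a multiple of $(1+\|\theta\|)^{-p-1}$. Hence

$$D_\varepsilon(x)\le\int\phi(x-\theta)|\pi_\varepsilon(\theta)-\pi_\varepsilon(x)|\,d\theta\le K'(1+\|x\|)^{-p-1},$$

where $K'$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$, we get $\int D_0\,dx\ge0$ from Fatou's lemma. Lemma 5.1 now yields the following theorem.

THEOREM 5.1. *Let $S(X)$ be a measurable confidence sphere with radius at most $c$ and coverage probability at least $1-\alpha$ for all $\theta$. If $S(x)\subset\mathcal K(x)$ for all $x$ outside some bounded set, then $S(x)=C^0(x)$ for almost all $x$.*

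Thus for $p\ge3$ an exact improvement may keep the sign statements, as Shinozaki's does, or the spherical shape, as ours does. No improvement keeps both.

## Appendix

We begin with two facts about fractional integration. Let $m$ be the integer part of $p/2$ and put $\mu=m-\nu-1$. Thus $\mu=0$ for odd $p$ and $\mu=1/2$ for even $p$. For $j>0$ let $I^j$ be convolution with $y^{j-1}/\Gamma(j)$, and let $I^0$ be the identity. For a continuous function $Q$ on $[0,\infty)$ put

$$V=I^\mu(e^yQ),\qquad\mathcal DQ=e^{-y}V^{(m)}/\Gamma(\nu+1).$$

Suppose that $V^{(m-1)}$ is locally absolutely continuous and that $V^{(j)}(0)=0$ for $j<m-1$. Taylor's formula gives

$$V=I^\mu\{V^{(m-1)}(0)\,y^\nu/\Gamma(\nu+1)+I^{\nu+1}V^{(m)}\}.$$

Since $I^\mu$ is one-to-one,

$$(A.1)\qquad Q=\frac{V^{(m-1)}(0)}{\Gamma(\nu+1)}\,\kappa+\kappa*\mathcal DQ.$$

Secondly, for $j\ge0$,

$$(A.2)\qquad I^\mu(y^j\varphi)=y^{j+\mu}\tilde\varphi,\qquad\tilde\varphi(0)=\frac{\Gamma(j+1)}{\Gamma(j+\mu+1)}\,\varphi(0),$$

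where $\tilde\varphi$ is as smooth as $\varphi$. Indeed, $\tilde\varphi=\varphi$ if $\mu=0$, and otherwise $\tilde\varphi(y)=\pi^{-1/2}\int_0^1z^j(1-z)^{-1/2}\varphi(yz)\,dz$.

PROOF OF LEMMA 3.1. By (2.2), the left-hand side of (3.1) is $Q(y)=y^\nu(\Lambda-y)_+^{\nu+1}\psi$, where

$$\psi=K_p\Big(1+\frac{\tau(l)}{\tau(t)}\Big)^\nu\Big(1+\frac{\tau(u)}{\tau(t)}\Big)^{\nu+1}\Big(\frac s{l+u}\Big)^{p-1}e^{-E/2},\qquad\tau(t)=\tau(l)+y.$$

On $\Omega$ we have $\Lambda_0\le\Lambda\le5c/2$, where $\Lambda_0=\tau(3c/2)-1>0$. With $n=(l+u)/2\ge3c/4$,

$$E=\frac sn\Big(\frac{u-l}2\Big)^2+(s-n)\Big\{s-n+(n-\tau(t))\frac{n+\tau(t)}n+\frac1n\Big\}.$$

For $0\le y\le3c$ the differences $s-n$ and $n-\tau(t)$ are bounded. So $\psi$ is a smooth function of $(y,l,s,u)$, bounded away from 0 and $\infty$, and each of its derivatives is bounded.

Using a fixed smooth cutoff in $y-\Lambda$, equal to 1 near 0 and supported in $|y-\Lambda|<\Lambda_0/2$, we write

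$$e^yQ(y)=y^\nu\varphi_1(y)+(\Lambda-y)_+^{\nu+1}\varphi_2(y-\Lambda).$$

Here $\varphi_1$ vanishes for $y\ge\Lambda$, and $\varphi_2(z)$ vanishes for $|z|\ge\Lambda_0/2$. Both are smooth in all their arguments, with bounded derivatives.

By (A.2), $I^\mu(y^\nu\varphi_1)=y^{m-1}\tilde\varphi_1$ is smooth. Let $\Gamma(\nu+1)A$ be its $m$-th derivative. The bounds in (a) follow from the formula for $\tilde\varphi_1$ when $y\le3c$. When $y>3c$, they follow by differentiating the kernel of $I^{1/2}$ if $\mu=1/2$, and $A=0$ if $\mu=0$.

The second term vanishes near $y=0$ and has an absolutely continuous derivative of order $m-1$. So on this term $I^\mu$ commutes with the $m$ differentiations. With $z=y-\Lambda$, its $m$-th derivative is $(-z)^{-\mu}\varphi_3(z)$ for $z<0$ and 0 for $z>0$, where $\varphi_3$ has the same properties as $\varphi_2$. Let $\Gamma(\nu+1)Z$ be the result of applying $I^\mu$ to this function. If $\mu=0$, (b) is immediate. If $\mu=1/2$, (b) follows from

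$$\Gamma(\nu+1)Z(z)=\pi^{-1/2}\int_0^{\Lambda_0}\{x(x+|z|)\}^{-1/2}\varphi_3(\min(z,0)-x)\,dx.$$

Now (A.1) and (A.2) give (3.1) with $d=\varphi_1(0)=\Lambda^{\nu+1}\psi|_{y=0}$, which completes (a).

Finally, if $(s,u)=(l+c,l+2c)$, then $s=n$ and $E=c^2$. As $l\to\infty$, we have $\Lambda\to2c$, while $\psi$ tends to $K_pe^{-c^2/2}/2$ and its derivatives in $y$ tend to 0, uniformly on $[0,3c]$. The formulas for $d$, $A$ and $Z$ pass to the limit, and this proves (c).

PROOF OF LEMMA 3.2. Put $Q(y)=\{t/\tau(t)\}^{p-2}\Delta(t)$, where $y=\tau(t)-1$. Then $t^2=y(2+y)$ and $y\le t\le y+1$. By a smooth cutoff write $Q=Q_1+Q_2$, with supports in $[0,2]$ and $[1,\infty)$.

Since $\Delta$ is even, $\Delta'(t)/t=\int_0^1\Delta''(tz)\,dz$. Repeating this identity and noting that $2m+2\le p+2$, we see that $\Delta$ is a $C^{m+1}$ function of $t^2$. Hence $e^yQ_1=y^{\nu+1/2}\varphi$, where $\varphi(0)=0$ and the derivatives of $\varphi$ up to order $m+1$ are continuous and bounded by $Kw(0)$.

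By (A.2), $I^\mu(e^yQ_1)=y^{m-1/2}\tilde\varphi$. So $y^{1/2}\mathcal DQ_1$ is a $C^1$ function which vanishes at 0, and on $[0,3]$ it and its derivative are bounded by $Kw(0)$. For $y\ge3$, $\mathcal DQ_1$ and its derivative are bounded by $Kw(0)e^{-y}\le Kw(y)$.

The derivatives of $Q_2$ up to order $m+1$ are bounded by $Kw(y)$, and we may differentiate under $I^\mu$. Since $\int_0^yz^{-1/2}e^{-z}w(y-z)\,dz\le Kw(y)$, the function $\mathcal DQ_2$ is $C^1$, and it and its derivative are bounded by $Kw(y)$.

Put $\Delta^*(r)=\tau'(r)\,\mathcal DQ(y)$ with $y=\tau(r)-1$. As $\tau'(r)=y^{1/2}(2+y)^{1/2}/(1+y)$, this is a $C^1$ function of $y$ which vanishes at 0. The stated bounds follow, and $\Delta^{*\prime}(0)=0$ because $\tau'(0)=0$. Finally, $V^{(m-1)}(0)=0$, so (A.1) gives $M\Delta^*=\kappa*\mathcal DQ=Q$.

PROOF OF LEMMA 3.3. We first show that

$$(A.3)\qquad\int_0^{2c}e^{-zy}y^\nu(2c-y)^{\nu+1}dy\ne0\qquad\text{if }\operatorname{Re}z\ge0.$$

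This is a statement about zeros of Bessel functions of a known type; see Tadepalli and Synolakis (1994) for integer orders. We include a proof which covers all $p$.

Put $F(\zeta)=\int_{-1}^1e^{\zeta x}(1-x^2)^\nu dx$. The substitution $y=c(1-x)$ shows that the integral in (A.3) is a nonzero multiple of $F(\zeta)+F'(\zeta)$, where $\zeta=cz$. Integration by parts gives $F''+(p-1)F'/\zeta=F$.

Suppose that $F(\zeta)+F'(\zeta)=0$. Then $\zeta\ne0$. Also $F(\zeta)\ne0$, since otherwise the differential equation would give $F\equiv0$. The function $\varphi(x)=F(\zeta x)$ satisfies $(x^{p-1}\varphi')'=\zeta^2x^{p-1}\varphi$ and $\varphi'(1)=-\zeta\varphi(1)$. We multiply the equation by $\bar\varphi/\zeta$, integrate, and take real parts. The result is

$$\operatorname{Re}\zeta\int_0^1\big(|\varphi|^2+|\zeta|^{-2}|\varphi'|^2\big)x^{p-1}dx=-|F(\zeta)|^2<0,$$

which proves (A.3).

By Lemma 3.1, $|H_\infty(y)|\le Ke^{-y}\lambda(y-2c)$. By part (c) and (A.3), its Laplace transform satisfies $d_\infty+\hat H_\infty(z)\ne0$ for $\operatorname{Re}z\ge0$. We now use the Paley–Wiener theorem (Gripenberg *et al.* (1990), Chapter 2, Theorem 4.1). It states that if $G\in L^1(0,\infty)$ and $1+\hat G(z)\ne0$ for $\operatorname{Re}z\ge0$, then the inverse of $h\mapsto h+G*h$ is $h\mapsto h+G_1*h$ for some $G_1\in L^1(0,\infty)$. Therefore, for any $r_2\le r_1$,

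$$(A.4)\qquad\sup_{[r_2,r_1]}|h|\le K\sup_{r\in[r_2,r_1]}\Big|d_\infty h(r)+\int_{r_2}^rH_\infty(r-l)h(l)\,dl\Big|.$$

To compare kernels we use the following estimate. For $0<\xi<1$ let $N_\xi$ be the set of $l\in[0,r]$ such that $|r-l-2c|\le\xi$ or $r-l\ge1/\xi$. If $u(l)$ increases with slope at least $1/4$, then

$$(A.5)\qquad\int_0^re^{(l-r)/2}\lambda(r-u(l))^2dl\le K,\qquad\int_{N_\xi}e^{(l-r)/2}\lambda(r-u(l))\,dl\le K\sqrt\xi.$$

The first inequality holds because $(\lambda-1)^2$ is integrable, and the second follows from it by the Schwarz inequality.

Write $k_0(r,l)=k(r;l,l+c,l+2c)$. By Lemma 3.1(c), $k_0(r,l)-H_\infty(r-l)\to0$ uniformly off $N_\xi$ as $l\to\infty$. With (3.2) and (A.5) this gives

$$\sup_{r\ge r_2}\Big\{|d(r,r+c,r+2c)-d_\infty|+\int_{r_2}^r|k_0(r,l)-H_\infty(r-l)|\,dl\Big\}\to0\qquad(r_2\to\infty).$$

Fix $r_2$, depending only on $p$ and $c$, so that this supremum times the constant in (A.4) is at most $1/2$. If $r_1>r_2$, we obtain

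$$\sup_{[r_2,r_1]}|h|\le K\sup|Th|+K\sup_{[0,r_2]}|h|.$$

On the other hand, $\int_0^rk_0^2\,dl\le K$, so that $h(r)^2\le K\sup|Th|^2+K\int_0^rh^2$. Gronwall's inequality bounds $|h|$ on $[0,\min(r_1,r_2)]$ by $K\sup|Th|$, and the lemma follows.

PROOF OF LEMMA 3.4. We write $o(1)$ for quantities which tend to 0 with $\varepsilon$, uniformly in $r$, $r_1$, $h$, $f_1$, $g$ and $w$. For $0\le\vartheta\le1$ put

$$s_\vartheta(l)=\sigma(l)+\vartheta h(l),\qquad u_\vartheta(l)=U(s_\vartheta(l)).$$

These are within $3\sqrt\varepsilon$ of $l+c$ and $l+2c$. The slope of $u_\vartheta$ is at least $1/4$, so (A.5) applies to it.

*The bound on $h$.* In terms of $\tilde h=h/w$, equation (3.3) reads

$$\int_0^1\Big\{d(r,s_\vartheta(r),u_\vartheta(r))\tilde h(r)+\int_0^rk(r;l,s_\vartheta(l),u_\vartheta(l))\frac{w(l)}{w(r)}\tilde h(l)\,dl\Big\}d\vartheta=\frac{\Delta^*(r)}{w(r)}.$$

We have $|\log\{w(l)/w(r)\}|\le\varepsilon(r-l)$. For fixed $\xi$, parts (a) and (b) of Lemma 3.1 show that the kernel here is $k_0+o(1)$ off $N_\xi$. On $N_\xi$ the absolute values of both kernels have integrals at most $K\sqrt\xi$. Since $\xi$ is arbitrary, the left-hand side differs from $T\tilde h(r)$ by at most $o(1)\sup|\tilde h|$. Lemmas 3.2 and 3.3 give $\sup|\tilde h|\le K$ for small $\varepsilon$.

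*The bound on $h'$.* Put $y=\tau(r)-\tau(l)$. The part of $J(r,l)$ which contains $Z$ is

$$\tau'(r)e^{-y}\int_{s_0(l)}^{s_1(l)}Z\big(\tau(r)-\tau(U(s));l,s,U(s)\big)\,ds.$$

We take $z=\tau(r)-\tau(U(s))$ as the variable of integration, noting that $\tau'(U)U'\ge1/K$ and that $U''$ is bounded. Differentiation in $r$ then never acts on the first argument of $Z$. We find that $J$ is absolutely continuous in $r$ and that

$$\partial J/\partial r=B_0-B_1+B,\qquad B_i=\frac{\tau'(r)^2e^{-y}Z(\tau(r)-\tau(u_i);l,s_i,u_i)}{\tau'(u_i)U'(s_i)}\quad(i=0,1).$$

The remainder $B$, which includes the terms from $A$, is continuous in $r$ and satisfies

$$|B|\le K|h(l)|\,e^{l-r}\int_0^1\lambda(r-u_\vartheta(l))\,d\vartheta.$$

We also have $|B_i|\le Ke^{l-r}\lambda(r-u_i(l))$, and $B_0-B_1=o(1)$ off $N_\xi$ for fixed $\xi$. Hence (A.5) gives $\int_0^r|\partial J/\partial r|\,dl=o(1)$.

At a given $r$, $\partial J/\partial r$ is continuous in $r$ except for at most two values of $l$. It is uniformly integrable in $l$ by the first inequality of (A.5). So $\int_0^rJ\,dl$ is continuously differentiable, with derivative

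$$(A.6)\qquad J(r,r)+\int_0^r\frac{\partial J}{\partial r}\,dl=o(1).$$

The first term of (3.3) has the form $Y(r,h(r))$, where $Y$ is $C^1$, $\partial Y/\partial h\ge1/K$ and $|\partial Y/\partial r|\le K|h|$. By the implicit function theorem and Lemma 3.2, $h$ is $C^1$ and $h'=o(1)$.

*The extension.* For $r\ge r_1$ write (3.3) as

$$Y(r,h(r))+\int_{r_1}^rJ(r,l)\,dl=\Delta^*(r)-\int_0^{r_1}J(r,l)\,dl.$$

The right-hand side is a known function, and it is $C^1$ by the argument just given. For $l\le r\le l+c$ the kernel $k$ is smooth, because $u\ge l+3c/2$. After inverting $Y$ in its second argument, we have a contraction on the continuous functions near $h(r_1)$ on a short interval. This gives existence and local uniqueness.

The equation shows that the extension is $C^1$. The derivatives match at $r_1$, since the expression on the left of (A.6) is valid on both sides. At $r=0$ we have $h=0$, $J(0,0)=0$ and $\Delta^{*\prime}=0$, so that $h'(0)=0$.

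PROOF OF LEMMA 4.1. We write $O_j$ for a smooth function which, together with each of its derivatives, is $O(R^{-j})$. Since the formula (4.1) is odd in $r$, we have $L(s)=g_0(s-c)+2\chi\beta$ for all $s\ge0$. Putting $\Pi=(R^2+c^2)^2-4c^2s^2=R^4(1+O_2)$, we obtain

$$\gamma=-\frac{b(R^2-c^2)}\Pi\,x+\frac{\chi\beta}s\,x,\qquad\rho=-\frac{bc(a+c^2-s^2)}\Pi-\chi\beta.$$

The first term of $\gamma$ is $\gamma_0(1+O_2)$. The second is $O_2$, its first derivatives are $O_3$, and $\chi\beta/s=O(R^{-3})$. Further, $-bc(a-s^2)R^{-4}-\beta=\rho_0$ and $(1-\chi)\beta=O_4$. Thus $\gamma$ has the stated form, and

$$(A.7)\qquad\rho=\rho_0+O_4,\qquad2\operatorname{div}\gamma+\|\gamma\|^2=2p\rho_0/c+O_3.$$

We also have $\gamma=O_1$. The function $\rho$ and the Jacobian matrix $D\gamma$ are $O_2$, and their first derivatives are $O_3$.

The sphere at $x=\theta+z$ covers $\theta$ if and only if

$$z=\{1+\rho(\theta+z)/c\}\,\eta-\gamma(\theta+z)$$

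for some $\eta$ with $\|\eta\|\le c$. For large $a$ the right-hand side is a contraction in $z$. It therefore defines a diffeomorphism $\eta\mapsto z$ of the ball $\|\eta\|\le c$ onto the translated acceptance region. Each derivative of $z$ in $(\eta,\theta)$ is bounded, uniformly in $a$.

From now on $\gamma$, $\rho$ and $R$ are evaluated at $\theta$, and $O_j$ refers to derivatives in $(\eta,\theta)$. Taylor's formula with integral remainder gives

$$z=\eta-\gamma+\rho\eta/c-(D\gamma)\eta+O_3.$$

Consequently

$$\frac{\phi(z)}{\phi(\eta)}\det\frac{\partial z}{\partial\eta}=1+\eta^t\gamma+\frac{(\eta^t\gamma)^2-\|\gamma\|^2}2+(p-\|\eta\|^2)\frac\rho c+\eta^t(D\gamma)\eta-\operatorname{div}\gamma+O_3.$$

Integrating against $\phi(\eta)$ over the ball, we find that the coverage probability is

$$1-\alpha+\Big(\frac{p\rho}c-\operatorname{div}\gamma-\frac{\|\gamma\|^2}2\Big)\int_{\|\eta\|\le c}\Big(1-\frac{\|\eta\|^2}p\Big)\phi(\eta)\,d\eta+O_3.$$

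By (A.7) this is $1-\alpha+O_3$. Restricting $\theta$ to a line through the origin gives the assertion about $\Delta$.

PROOF OF LEMMA 5.1. If $s=\|x\|\le r_0-c$, then $\pi_0$ takes its maximum value throughout $C^0(x)$. The result follows because every other sphere of radius at most $c$ has less mass under $\phi(x-\cdot)$.

Let $s>r_0-c$, and let $G(\delta,v)$ be the integral of $\phi(x-\theta)\pi_0(\theta)$ over $\|\theta-\delta\|\le v$. The Hessian of $-(p/2)\log(r_0^2+\|\theta\|^2)$ has eigenvalues at most $p/r_0^2\le1$. So the logarithm of the integrand is the minimum of two concave functions, and is concave. Marginals of log-concave functions are log-concave (Prékopa (1973)), and $\{(\theta,\delta,v):\|\theta-\delta\|\le v\}$ is convex. Hence $G$ is log-concave, and it suffices to show that its derivative at $(x,c)$ in the direction of $(\delta(x),v(x))$ is negative.

Write $\delta=(s+y)\omega+\delta_\perp$, where $\delta_\perp$ is orthogonal to $\omega$. The center is at distance at least $v$ from every tangent hyperplane of $\mathcal K(x)$, which gives

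$$(A.8)\qquad v-c\le cy/s-(1-c^2/s^2)^{1/2}\|\delta_\perp\|.$$

Let $n$ be the outer unit normal on the boundary of $C^0(x)$. On this boundary $\phi(x-\theta)$ is constant. By symmetry about $\omega$, the required derivative is a positive multiple of

$$(A.9)\qquad W_0(v-c)-W_1y,\qquad W_0=\int\pi_0,\quad W_1=-\int\pi_0\,n^t\omega,$$

the integrals being over the boundary.

The function $\pi_0$ is nonincreasing in $\|\theta\|$, and strictly decreasing beyond $r_0<s+c$. Pairing points with opposite values of $n^t\omega$, we get $W_1>0$. Also $\operatorname{div}(\pi_0\theta)$ equals $p\pi_0$ for $\|\theta\|<r_0$ and $pr_0^2\pi_0/(r_0^2+\|\theta\|^2)$ for $\|\theta\|>r_0$. Since $\pi_0$ is Lipschitz, the divergence theorem gives

$$cW_0-sW_1=\int\pi_0\,\theta^tn=\int_{C^0(x)}\operatorname{div}(\pi_0\theta)\,d\theta>0.$$

If $y>0$, (A.9) is negative because $v\le c$. If $y<0$, it is at most $y(cW_0/s-W_1)<0$ by (A.8). If $y=0$, it is negative unless $v=c$, and in that case (A.8) gives $\delta_\perp=0$, that is, $S(x)=C^0(x)$.

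## REFERENCES

Abeysekera, W. and Kabaila, P. (2017). Optimized recentered confidence spheres for the multivariate normal mean, *Electron. J. Statist.*, **11**, 1798–1826.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility, *Ann. Math. Statist.*, **22**, 22–42.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters, *Ann. Math. Statist.*, **37**, 1087–1136.

Casella, G. and Hwang, J. T. (1983). Empirical Bayes confidence sets for the mean of a multivariate normal distribution, *J. Amer. Statist. Assoc.*, **78**, 688–698.

Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence procedures, *Statist. Sci.*, **27**, 51–60.

Efron, B. (2006). Minimum volume confidence regions for a multivariate normal mean vector, *J. Roy. Statist. Soc. Ser. B*, **68**, 655–670.

Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). *Volterra Integral and Functional Equations*, Cambridge University Press, Cambridge.

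Hwang, J. T. and Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution, *Ann. Statist.*, **10**, 868–881.

Hwang, J. T. and Casella, G. (1984). Improved set estimators for a multivariate normal mean, *Statist. Decisions*, Supplement Issue **1**, 3–16.

Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population, *Ann. Math. Statist.*, **38**, 1868–1875.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population, *Ann. Math. Statist.*, **40**, 1042–1067.

Prékopa, A. (1973). On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)*, **34**, 335–343.

Samworth, R. (2005). Small confidence sets for the mean of a spherically symmetric distribution, *J. Roy. Statist. Soc. Ser. B*, **67**, 343–361.

Scheffé, H. (1953). A method for judging all contrasts in the analysis of variance, *Biometrika*, **40**, 87–104.

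Shinozaki, N. (1989). Improved confidence sets for the mean of a multivariate normal distribution, *Ann. Inst. Statist. Math.*, **41**, 331–346.

Stein, C. (1962). Confidence sets for the mean of a multivariate normal distribution, *J. Roy. Statist. Soc. Ser. B*, **24**, 265–296.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

Tadepalli, S. and Synolakis, C. E. (1994). Roots of $J_\gamma(z)\pm iJ_{\gamma+1}(z)=0$ and the evaluation of integrals with cylindrical function kernels, *Quart. Appl. Math.*, **52**, 103–112.

Tseng, Y.-L. and Brown, L. D. (1997). Good exact confidence sets for a multivariate normal mean, *Ann. Statist.*, **25**, 2228–2258.
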